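# Learning to Bid without Seeing Prices: Dynamic Values and Net-Payoff Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a bidder in repeated second-price auctions whose value $k(\tau)$ depends on the time $\tau$ since its last win, and who is never told what it paid. The bidder sees which auctions it wins and, once per episode, its total value minus its total cost. We show that the cost of the missing prices is governed by $k(0)$, the value that remains just after a win. For smooth primitives with $k(0)\le\kappa$, the minimax regret over $N$ episodes is
$$\Theta\big(N^{1/5}+\kappa^2\sqrt N\big),\qquad\text{uniformly in }\kappa\in[0,1].$$
A deterministic plug-in algorithm attains this rate without knowing $\kappa$ or $N$. When $k(0)=0$, it improves the best known bound, $\widetilde O(N^{1/3})$, which uses the prices. If $k$ is piecewise linear with $k(0)=0$, the regret is $O(\log N)$, whereas a constant $k$ forces $\Omega(\sqrt N)$. Under this feedback, dynamic values can therefore be exponentially easier to learn than static ones.

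## 1 Introduction

### 1.1 Hidden prices

Showing an ad to a user lowers the value of showing another one soon afterwards. Heymann and Sakhi [1] study a bidder who must learn both this recovery curve $k$ and the distribution $q$ of the competing bid, from feedback aggregated over an episode. Their model reports the *net* payoff of the episode. Their estimators use more: $q$ is fitted to the individual prices paid, and $k$ to the value gross of payments.

Are the prices needed? The question arises for an advertiser whose intermediary reports only net returns, and for a reinforcement learning agent that sees only its state and its episodic reward.

With a static value, the loss of the prices is severe. Repeating one bid reveals the difference between the value and the average price, and this does not say whether the bid is too high or too low. The bidder must pay for experiments.

Dynamic values look harder still, because the optimal bid now depends on $q$. However, the optimal policy has a useful shape. After each win its bid drops to $k(0)$ and then climbs continuously, so its wins and losses trace out $q$. In a second-price auction, the expected payment at a bid is determined by $q$ below that bid. If the climb starts from zero, the bidder can therefore reconstruct its expected payments. If it starts above zero, a single number is missing.

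### 1.2 Contributions

We turn this observation into an identification theorem. When $k(0)=0$, every self-confirming policy is optimal, even without prices. This fails for arbitrarily small positive values of $k(0)$ (Theorem 4.2).

We then determine the cost of learning the missing number. Our algorithm lowers its bid on a few auctions that arrive very early, and its regret is $O(N^{1/5}+k(0)^2\sqrt N)$ (Theorem 5.1). A lower bound matches this rate in both parameters (Theorem 5.4). Hiding the prices leaves the minimax rate unchanged exactly when $\kappa=O(N^{-3/20})$.

Finally, for the piecewise linear values of [1], we obtain logarithmic regret with no prices, no exploration and no parametric model of $q$ (Theorem 5.3).

| Values | Earlier work, prices observed | This work, prices hidden |
|---|---|---|
| Constant | polylogarithmic [3, 4] | $\Theta(\sqrt N)$ |
| Piecewise linear, $k(0)=0$ | $\widetilde O(\log N)$, piecewise linear $q$ [1] | $O(\log N)$, Lipschitz $q$ |
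| Smooth, $k(0)=0$ | $\widetilde O(N^{1/3})$ [1] | $\Theta(N^{1/5})$ |
| Smooth, $k(0)\le\kappa$ | | $\Theta(N^{1/5}+\kappa^2\sqrt N)$ |

## 2 Related Work

The control problem was introduced and solved for known primitives in [2]. The closest work is [1], from which we take the learning model and three ideas. Regret is quadratic in the bidding error. The competition matters only below the highest optimal bid. Underestimating the chance of winning raises that highest bid. We prove the versions we need in Appendix B. Related models of repeated exposure appear in [5, 6].

Learning a static value in second-price auctions is studied in [3, 4]. Wen et al. [7] show that the information in second-price payments improves regret rates over the first-price case. Cesa-Bianchi et al. [8] compare levels of transparency in first-price auctions. In these works the winner knows its payment.

Recovering payments from winning probabilities is Myerson's identity [9]. Mechanism designers estimate the corresponding integral by randomly resampling lower bids [10, 11]. In our setting the recovery of the value does this resampling. Den Boer and Zwart [12] found a related effect in parametric pricing with finite inventory, where the optimal policy varies enough to identify demand.

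Square-root lower bounds caused by an uninformative optimal action are known in pricing [13] and in linear-quadratic control [14]. Liu [15] characterizes the boundary between logarithmic and square-root regret for the latter. Our lower bound follows this scheme, with a new pair of indistinguishable environments. Kernel smoothing and Assouad's method are standard [16].

## 3 Setting

### 3.1 Dynamic values and net-payoff feedback

Episodes have independent exponential lengths of rate $\gamma$. Auctions arrive as an independent Poisson process of rate $\mu$. Both rates are known, and we write $\Lambda=\mu+\gamma$. The *age* is the time since the last win, or since the start of the episode if there has been none.

At an auction of age $\tau$, the bidder submits $b\in[0,1]$. An independent price $P\ge0$ is drawn with CDF $q$. If $b>P$, the bidder wins and gains
$$k(\tau)+\varepsilon-P.$$
The noise $\varepsilon$ is drawn afresh, independently of $P$, from an unknown law that may depend on $\tau$, as it does for clicks. It is centered and sub-Gaussian, with $\mathbb E e^{s\varepsilon}\le e^{s^2}$. An *environment* consists of $k$, $q$ and the noise laws.

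The bidder observes the time of each auction and whether it won. At the end of an episode it observes the sum $Y$ of its gains. **It observes no price and no gross value.** With $V^\star(0)$ the optimal expected payoff of an episode, we define
$$\operatorname{Regret}(N)=NV^\star(0)-\mathbb E\sum_{n=1}^N Y_n.$$

Fix known constants $L\ge2$ and $\alpha\in(0,1/4]$. As in [1], the value saturates at a finite age, which we take as the unit of time. All environments have $k\in\mathcal K$ and $q\in\mathcal Q$, where:

- $\mathcal K$ contains the concave, nondecreasing, $L$-Lipschitz functions $k:[0,\infty)\to[0,1]$ that are constant on $[1,\infty)$ and satisfy $k(1)\ge\alpha$.
- $\mathcal Q$ contains the CDFs with $q(0)=0$ that are $L$-Lipschitz and satisfy $q(b)\ge\alpha b$ on $[0,1]$.

The letters $c,C$ denote positive constants that depend only on $\mu,\gamma,L,\alpha$. For $u$ constant on $[1,\infty)$, we set $\|u\|^2=\int_0^1u^2+u(1)^2$.

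### 3.2 Preliminaries and theoretical solution

The competition enters through the *surplus function* $f(b)=\int_0^bq$. A bid $b$ pays $bq(b)-f(b)$ in expectation.

Our estimates of $f$ need not be convex, so we define the solver on the set $\mathcal F$ of all nondecreasing 1-Lipschitz functions on $\mathbb R$. For $k\in\mathcal K$ and $f\in\mathcal F$, consider the Bellman equation
$$V(t)=\mu\int_0^\infty e^{-\Lambda s}\Big[V(t+s)+f\big(k(t+s)+V(0)-V(t+s)\big)\Big]ds.\tag{1}$$
We write $f^B(b)=f(b\wedge B)$.

**Lemma 3.1 (Solver, adapted from [1, 2]).** *Equation (1) has a unique bounded continuous solution $V$. Define $\pi=\mathcal S(k,f)=k+V(0)-V$.*

*(a) We have $V'=\gamma V-\mu f(\pi)$, and $V'$ is $C$-Lipschitz. The policy $\pi$ is nondecreasing, $L$-Lipschitz and constant on $[1,\infty)$. Moreover $\pi(0)=k(0)$, and*
$$c\,(k(0)+t)\le\pi(t)\le k(t)\quad\text{for }t\in[0,1].$$

*(b) If $\tilde V,\tilde\pi$ correspond to $(\tilde k,\tilde f)\in\mathcal K\times\mathcal F$, then*
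$$\|V-\tilde V\|_\infty+\|\pi-\tilde\pi\|\le C\Big(\|k-\tilde k\|+\sup_{[0,\pi(1)]}|f-\tilde f|\Big).$$

*(c) For every $B\ge0$, $\mathcal S(k,f^B)(1)\ge\mathcal S(k,f)(1)$.*

**Proof:** See Appendix B.1.

Let $V^\star$ and $\pi^\star$ be the outputs for the true primitives. The next lemma confirms that they are optimal.

**Lemma 3.2 (Regret identity).** *Let $D(a,b)=f(a)-f(b)-q(b)(a-b)$, so that $0\le D(a,b)\le L(a-b)^2/2$. For any strategy, with $\tau_i$ and $b_i$ the ages and bids of an episode,*
$$V^\star(0)-\mathbb EY=\mathbb E\sum_iD(\pi^\star(\tau_i),b_i).$$
*Moreover, $\mathbb E\sum_iu(\tau_i)^2\le C\|u\|^2$ for every fixed $u$ that is constant on $[1,\infty)$.*

**Proof:** See Appendix B.2.

## 4 Learning tools

### 4.1 Further assumptions and notations

Let $\mathcal K_{\rm sm}\subset\mathcal K$ and $\mathcal Q_{\rm sm}\subset\mathcal Q$ contain the functions whose derivative is $L$-Lipschitz on $[0,1]$. An environment is *smooth* if $k\in\mathcal K_{\rm sm}$ and $q\in\mathcal Q_{\rm sm}$. We denote by $\mathcal M(\kappa)$ the smooth environments with $k(0)\le\kappa$.

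Given known breakpoints $0=s_0<\dots<s_d=1$, let $\phi_i(t)=t\wedge s_i-t\wedge s_{i-1}$. The class $\mathcal K_{\rm pl}$ contains the members of $\mathcal K$ of the form $\langle a,\phi\rangle$. This is the parametrization of [1], and it has $k(0)=0$. For this class, constants may also depend on the breakpoints.

Our estimators use three observations from each episode:

- the time $T$ of the first auction, with $T=\infty$ if there is none;
- the indicator $W$ that this auction takes place and is won;
- the net payoff $Y$.

On $[0,\infty)$, $T$ has the known density $\rho(t)=\mu e^{-\Lambda t}$.

### 4.2 Identification theorem

Suppose the bidder follows a policy $\pi$ produced by the solver. The observations determine
$$v=\mathbb EY,\qquad w(t)=\mathbb E[W\mid T=t],\qquad g(t)=\mathbb E[WY\mid T=t].$$

**Lemma 4.1.** *We have $w(t)=q(\pi(t))$, and*
$$g(t)=w(t)\big(k(t)+v-\pi(t)\big)+f(\pi(t)),\qquad f(\pi(t))=f(\pi(0))+\int_0^tw\,\pi'.\tag{2}$$

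**Proof.** The first auction has age $T$. Given $T=t$, its expected gain is $w(t)(k(t)-\pi(t))+f(\pi(t))$. After a win, the rest of the episode is distributed as a new episode, so it contributes $v$. The second identity is a change of variable. ∎

Thus the data determine $k$, and $f$ on the range of $\pi$, once the single number $f(\pi(0))$ is given.

Call $\pi$ *self-confirming* if $\pi=\mathcal S(\bar k,\bar f)$ for some environment in which $\pi$ generates the same law of observations as in the true one. A bidder who believes in that environment never sees evidence against it.

**Theorem 4.2 (Identification).**

*(a) If $k(0)=0$, every self-confirming policy is optimal.*

*(b) For every $\kappa>0$, some environment in $\mathcal M(\kappa)$ has a self-confirming policy that is not optimal.*

**Proof:** See Appendices B.3 and E.2.

### 4.3 Plug-in estimator for $f$

**Data.** Fix $\pi=\mathcal S(\bar k,\bar f)$ with $(\bar k,\bar f)\in\mathcal K\times\mathcal F$. Write $z=\pi(0)$ and $\beta=\pi(1)$. A *batch of size $n$* starts with $n$ *regular* episodes played with $\pi$. If $z>n^{-1/2}$, it continues with $m=\lceil\sqrt n/z\rceil\le n$ *probe* episodes. A probe episode follows $\pi$, except that if $T\le z$, the bid at the first auction is $T$.

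**Estimation.** For $b\in\mathbb R$, set
$$\tilde f(b)=\frac1m\sum_{\text{probe},\,T\le z}\frac{W}{\rho(T)}\mathbb I[T\le b]+\frac1n\sum_{\text{regular},\,T\le1}\frac{W\pi'(T)}{\rho(T)}\mathbb I[\pi(T)\le b].\tag{3}$$
The first term is omitted when there are no probes. The estimator is
$$\hat f(b)=\inf_{y\ge0}\{\tilde f(b-y)+y\}.$$

**Proposition 4.3 (Concentration of $f$).** *We have $\hat f\in\mathcal F$, and*
$$\mathbb E\|\hat f-f^\beta\|_\infty^2\le C\big(n^{-1}+z^3n^{-1/2}\big).$$

**Proof:** See Appendix C.1.

### 4.4 Plug-in estimator for $k$

All sums below run over the regular episodes, and $\bar Y$ is their mean payoff.

**Smooth values.** Let $\Phi(u)=(9-36u+30u^2)\,\mathbb I[0\le u\le1]$. Its moments of order $0,1,2$ are $1,0,0$. Set $t_0=n^{-1/6}$. For $t\in[t_0,1]$, take $h=(nt)^{-1/5}\le t_0$ and define
$$\hat w(t)=\frac1{nh}\sum\frac{W}{\rho(T)}\Phi\Big(\frac{t-T}h\Big),\qquad \hat g(t)=\frac1{nh}\sum\frac{WY}{\rho(T)}\Phi\Big(\frac{t-T}h\Big).$$
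Following (2), let $\tilde k(t)$ be
$$\pi(t)-\bar Y+\frac{\hat g(t)-\hat f(\pi(t))}{\hat w(t)}\tag{4}$$
clipped to $[0,1]$, or $0$ if $\hat w(t)=0$. The estimator $\hat k$ minimizes $\int_{t_0}^1(u-\tilde k)^2+(u(1)-\tilde k(1))^2$ over $u$ in the compact set $\mathcal K_{\rm sm}$.

**Piecewise linear values.** Define
$$\hat A=\frac1n\sum_{T\le1}W\phi(T)\phi(T)^\top,\qquad \hat y=\frac1n\sum_{T\le1}\phi(T)\Big[W\big(Y-\bar Y+\pi(T)\big)-\hat f(\pi(T))\Big].$$
The estimator $\hat k=\langle\hat a,\phi\rangle$ minimizes the Euclidean norm $|\hat y-\hat A\hat a|$ over $\mathcal K_{\rm pl}$.

**Proposition 4.4 (Concentration of $k$).**

*(a) If the environment is smooth and $\bar k\in\mathcal K_{\rm sm}$, the first estimator satisfies $\mathbb E\|\hat k-k\|^2\le C(n^{-4/5}+z^2n^{-1/2})$.*

*(b) If $k,\bar k\in\mathcal K_{\rm pl}$, the second estimator satisfies $\mathbb E\|\hat k-k\|^2\le C/n$.*

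**Proof:** See Appendices C.2 and C.3.

## 5 Learning algorithms

Both upper bounds use the same scheme.

> **Algorithm 1 (Plug-in bidding without prices).** Start from $\pi_0(t)=t\wedge1$. For $j=0,1,2,\dots$:
>
> 1. Collect a batch of size $n_j=2^j$ with $\pi_j$.
> 2. Compute $\hat f_{j+1}$ and $\hat k_{j+1}$ from this batch.
> 3. Set $\pi_{j+1}=\mathcal S(\hat k_{j+1},\hat f_{j+1})$.

The algorithm needs no confidence bounds. Its estimate targets the truncated function $f^\beta$, and by Lemma 3.1(c) this truncation pushes the next policy's highest bid upwards.

### 5.1 General smooth primitives

**Theorem 5.1.** *In every smooth environment and for all $N\ge1$, Algorithm 1 with the first estimator of $k$ satisfies*
$$\operatorname{Regret}(N)\le C\big(N^{1/5}+k(0)^2\sqrt N\big).$$

**Proof:** See Appendix D.1.

To see where the second term comes from, write $\kappa=k(0)$. Placing $r$ low bids at ages below $\kappa$ costs about $r\kappa^2$ and estimates $f(\kappa)$ with variance $\kappa^3/r$. By (2), an error $e$ in $f(\kappa)$ shifts the estimate of $k(t)$ by about $e/(\kappa+t)$, which costs $e^2/\kappa$ per episode. The total is $\kappa^2(r+N/r)$, and it is smallest at $r=\sqrt N$.

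**Remark 5.2.** If the prices paid are observed, the probes can be dropped and the regret is $O(N^{1/5})$ for every $k(0)$ (Appendix D.3). Together with Theorem 5.4, this identifies $\kappa^2\sqrt N$ as the cost of hiding the prices.

### 5.2 Piecewise linear values

**Theorem 5.3.** *If $k\in\mathcal K_{\rm pl}$ and $q\in\mathcal Q$, Algorithm 1 with the second estimator of $k$ never probes, and $\operatorname{Regret}(N)\le C\log(2N)$.*

**Proof:** See Appendix D.2.

### 5.3 Lower bound

**Theorem 5.4.** *There are constants $c$ and $N_0$ such that the following hold for every $N\ge N_0$ and every algorithm, possibly randomized.*

*(a) For every $\kappa\in[0,1]$, some environment in $\mathcal M(\kappa)$ has*
$$\operatorname{Regret}(N)\ge c\big(N^{1/5}+\kappa^2\sqrt N\big).$$

*(b) Some smooth environment with constant $k$ and i.i.d. noise has $\operatorname{Regret}(N)\ge c\sqrt N$.*

*Both bounds hold even if the net gain of each auction is revealed immediately. The term $N^{1/5}$ remains if all prices are revealed as well.*

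**Proof:** See Appendix E.

The proof lowers prices and values together, so that the mean gain of the optimal policy is unchanged. Matching means is not enough, since the shape of the gain distribution could reveal the prices. We therefore give each environment a noise that contains an independent copy of the *other* environment's price.

## 6 Limitations and Future Work

Our bounds hold in expectation, and their constants are not optimized in $\mu$ and $\gamma$. The estimators use only the first auction's time and outcome, and a practical version should use all auctions. The lower bound relies on the noise law being unknown, and in part (a) on its dependence on the age. With a known noise law, higher moments of the payoff carry information about prices, and the rate may change. Reserve prices, which violate $q(b)\ge\alpha b$, are also left open.

## Appendix Outline

- A. Concentration and information lemmata
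- B. Proofs on the theoretical solution
- C. Concentration of the estimators
- D. Analysis of the algorithms
- E. Analysis of the lower bound

## A Concentration and information lemmata

**Lemma A.1.** *For i.i.d. pairs $(A_i,X_i)$ of real random variables,*
$$\mathbb E\sup_b\Big|\frac1n\sum_{i=1}^nA_i\mathbb I[X_i\le b]-\mathbb E\big[A_1\mathbb I[X_1\le b]\big]\Big|^2\le\frac{16\,\mathbb EA_1^2}n.$$

**Proof.** By symmetrization, the left side is at most $4\,\mathbb E\sup_b|n^{-1}\sum_i\sigma_iA_i\mathbb I[X_i\le b]|^2$, with independent random signs $\sigma_i$. Condition on the pairs and sort them by $X_i$. The sums are then values of a martingale, and Doob's $L^2$ inequality gives another factor $4$. ∎

**Lemma A.2.** *For probability measures $\mathbb P,\mathbb P'$, a random variable $b$ and reals $x,x'$,*
$$\mathbb E(b-x)^2+\mathbb E'(b-x')^2\ge\tfrac18(x-x')^2e^{-\mathrm{KL}(\mathbb P,\mathbb P')}.$$

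**Proof.** The Bretagnolle–Huber inequality [17, Theorem 14.2] states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $E$. Take $E=\{|b-x|\ge|x-x'|/2\}$. ∎

**Lemma A.3.** *Let $X,X'$ have laws $\lambda,\lambda'$ on $[0,2]$, and let $G$ be an independent standard Gaussian. The KL divergence between the laws of $G-X$ and $G-X'$ is at most $C\|\lambda-\lambda'\|_1^2$.*

**Proof.** Let $\varphi$ be the Gaussian density. The KL divergence is at most the $\chi^2$ divergence, which is at most
$$\|\lambda-\lambda'\|_1^2\int\frac{\max_{y\in[0,2]}\varphi(x+y)^2}{\min_{y\in[0,2]}\varphi(x+y)}\,dx.$$
The integrand is bounded by $Ce^{-x^2/2+C|x|}$. ∎

## B Proofs on the theoretical solution

### B.1 Proof of Lemma 3.1

Let $\mathcal BV$ denote the right side of (1). For fixed $a$, the map $(x,y)\mapsto x+f(a+y-x)$ is nondecreasing in both arguments and commutes with adding a constant to both. It is therefore 1-Lipschitz for the maximum norm. Hence $\mathcal B$ is a contraction of ratio $\mu/\Lambda$ and has a unique fixed point.

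**(a)** Consider the nonempty closed set of bounded continuous $V$ with
$$0\le V(t)-V(s)\le\tfrac\mu\Lambda\big(k(t)-k(s)\big)\quad\text{for all }s\le t.\tag{5}$$
For such $V$, the function $k+V(0)-V$ is nondecreasing. The increments of $V+f(k+V(0)-V)$ thus lie between $0$ and those of $k$. By concavity, $k(t+x)-k(s+x)\le k(t)-k(s)$ for $x\ge0$. It follows that $\mathcal BV$ satisfies (5), and so does the fixed point. Consequently
$$\tfrac\gamma\Lambda\big(k(t)-k(s)\big)\le\pi(t)-\pi(s)\le k(t)-k(s).$$
This gives the claims on $\pi$, because $\pi(0)=k(0)$ and $k(t)\ge\max(k(0),\alpha t)$ on $[0,1]$. Differentiating (1) gives $V'=\gamma V-\mu f(\pi)$, which is $\Lambda L$-Lipschitz.

**(b)** By contraction, $\|V-\tilde V\|_\infty\le\frac\Lambda\gamma\|\mathcal BV-\tilde{\mathcal B}V\|_\infty$. Since $\tilde f$ is 1-Lipschitz,
$$|\mathcal BV-\tilde{\mathcal B}V|(t)\le\mu\int_0^\infty e^{-\Lambda s}\Big(|f-\tilde f|(\pi(t+s))+|k-\tilde k|(t+s)\Big)ds.$$
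This proves the bound on $V-\tilde V$. The bound on $\pi-\tilde\pi$ follows from the definition of $\mathcal S$.

**(c)** Put $f_1=f$ and $f_2=f^B$. Let $V_i,\pi_i$ be the corresponding solutions, and let $\beta_i=\pi_i(1)$. Since $V_i'(1)=0$, part (a) gives
$$V_i'(t)=\gamma\big(k(t)-k(1)+\beta_i-\pi_i(t)\big)+\mu\big(f_i(\beta_i)-f_i(\pi_i(t))\big).$$
Suppose $\beta_2<\beta_1$. The policies agree at $0$, so there is a last $t<1$ at which they take a common value $x\le\beta_2$. We have
$$f_2(\beta_2)-f_2(x)\le f(\beta_2)-f(x)\le f(\beta_1)-f(x).$$
Therefore $(\pi_1-\pi_2)'(t)=V_2'(t)-V_1'(t)\le\gamma(\beta_2-\beta_1)<0$. This contradicts $\pi_1>\pi_2$ on $(t,1]$. ∎

### B.2 Proof of Lemma 3.2

Let $\ell$ be the number of auctions, so that $\mathbb P(\ell\ge i)=(\mu/\Lambda)^i$. Let $\tau_i^+$ be the age just after auction $i$, with $\tau_0^+=0$. Put $H=V^\star+f(\pi^\star)$.

Given an auction of age $\tau$ and a bid $b$, the expectation of its gain plus $V^\star$ at the resulting age is
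$$V^\star(\tau)+q(b)\big(\pi^\star(\tau)-b\big)+f(b)=H(\tau)-D(\pi^\star(\tau),b).$$
Equation (1) says that $\mathbb E[H(\tau_i);\ell\ge i]=\mathbb E[V^\star(\tau_{i-1}^+);\ell\ge i-1]$. Summing over $i$ and telescoping gives the identity.

Given the history up to auction $i-1$, the age $\tau_i$ has a sub-probability density bounded by $\mu$. Hence $\mathbb E\sum_iu(\tau_i)^2\le\frac\Lambda\gamma\big(\mu\int_0^1u^2+u(1)^2\big)$. ∎

### B.3 Proof of Theorem 4.2(a)

Let $\pi=\mathcal S(\bar k,\bar f)$ be self-confirming, and put $z=\pi(0)=\bar k(0)$. The number $v$ and the continuous functions $w,g$ are the same in both environments. Computing $g(0)-vw(0)$ from (2) in each of them gives
$$\bar f(z)=f(z)-zq(z)\le0.$$
Since $\bar f(z)\ge\alpha z^2/2$, we get $z=0$. The second identity of (2) then gives $\bar f=f$ on $[0,\pi(1)]$. The first gives $\bar k=k$, because $w(t)>0$ for $t>0$. By Lemma 3.1(b), $\pi=\pi^\star$. ∎

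## C Concentration of the estimators

On $[0,1]$, the density $\rho$ lies between two positive constants. Each gain has a bounded conditional second moment and the number of auctions is geometric. Hence $\mathbb EY^2\le C$ and $\mathbb E[Y^2\mid T,W=1]\le C$.

### C.1 Proof of Proposition 4.3

The second term of (3) has mean
$$\int_0^1q(\pi)\,\pi'\,\mathbb I[\pi\le b]\,dt=f(b\wedge\beta)-f(b\wedge z).$$
Its weights are bounded, so by Lemma A.1 its mean squared uniform error is at most $C/n$.

If there are probes, the first term has mean $f(b\wedge z)$. Its weights have second moment $\int_0^zq/\rho\le Cz^2$. Its mean squared uniform error is thus at most $Cz^2/m\le Cz^3/\sqrt n$. If there are no probes, the omitted quantity is at most $f(z)\le Lz^2\le L/n$. This proves the bound for $\tilde f$.

The function $\tilde f$ is nonnegative and nondecreasing. So $\hat f$ is nondecreasing, and $\hat f(b+y)\le\hat f(b)+y$ for $y\ge0$. Thus $\hat f\in\mathcal F$. Finally, the map $\tilde f\mapsto\hat f$ does not increase uniform distances, and it fixes $f^\beta$. ∎

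### C.2 Proof of Proposition 4.4(a)

Since $\|\hat k-k\|^2\le2$, we may assume that $n$ exceeds a constant. Put $\theta=k+v-\pi$ and $F=f\circ\pi$, so that $g=w\theta+F$. By Lemma 3.1(a), the functions $\pi,w,\theta$ and their derivatives are bounded and $C$-Lipschitz on $[0,1]$.

Fix $t\in[t_0,1]$ and write $x=z+t$. Then $h\le t\le x$ and $w(t)\ge cx$, and $w\le Cx$ on $[t-h,t]$. Define
$$\hat r=\hat g(t)-\theta(t)\hat w(t).$$
The difference between (4) and $k(t)$ equals
$$v-\bar Y+\frac{\hat r-\hat f(\pi(t))}{\hat w(t)}.\tag{6}$$

**Bias.** The denominator is of order $x$, so we need a bias proportional to $x$. We have $\mathbb E\hat r=\int_0^1\Phi(u)\,r(t-hu)\,du$, where
$$r(s)=w(s)\big(\theta(s)-\theta(t)\big)+F(s).$$
For $s=t+y$ with $-h\le y\le0$, Taylor expansion and $h\le x$ give
$$w(s)\big(\theta(s)-\theta(t)\big)=\theta'(t)\big(w(t)y+w'(t)y^2\big)+O(xh^2),$$
$$F'(s)=w(s)\pi'(s)=\pi'(t)\big(w(t)+w'(t)y\big)+O(xh).$$
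Hence $r(t+y)$ equals $F(t)$, plus a linear combination of $y$ and $y^2$, plus $O(xh^2)$. The kernel cancels both monomials, so $|\mathbb E\hat r-F(t)|\le Cxh^2$.

Similarly, $|\mathbb E\hat w(t)-w(t)|\le Ch^2\le Ct_0x$. This is at most $w(t)/4$ for large $n$.

**Variance.** An episode contributes only if $W=1$ and $T\in[t-h,t]$, which has probability at most $Cxh$. So $\hat r$ and $\hat w(t)$ have variance at most $Cx/(nh)$. By Chebyshev's inequality,
$$\mathbb P\big(\hat w(t)<w(t)/2\big)\le\frac C{nhx}.$$
On this event we use $|\tilde k(t)-k(t)|\le1$. On its complement we use (6). With $\delta=\mathbb E\|\hat f-f^\beta\|_\infty^2$, we obtain
$$\mathbb E\big(\tilde k(t)-k(t)\big)^2\le C\Big(\frac1n+h^4+\frac1{nhx}+\frac\delta{x^2}\Big)\le C\Big((nt)^{-4/5}+\frac\delta{(z+t)^2}\Big).$$

**Integration.** The function $t^{-4/5}$ is integrable at $0$. Since $k\in\mathcal K_{\rm sm}$, the projection defining $\hat k$ at most doubles the distance to $k$ in the seminorm it minimizes. So $e=\hat k-k$ satisfies
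$$\mathbb E\Big[\int_{t_0}^1e^2+e(1)^2\Big]\le C\Big(n^{-4/5}+\frac\delta{z+t_0}\Big).\tag{7}$$
By Proposition 4.3, $\delta/(z+t_0)\le C(n^{-5/6}+z^2n^{-1/2})$.

**Small ages.** On $[0,2t_0]$, $e$ is within $Ct_0^2$ of an affine function. Every affine $p$ satisfies $\int_0^{t_0}p^2\le C\int_{t_0}^{2t_0}p^2$, by scaling and the equivalence of norms in dimension two. Hence
$$\int_0^{t_0}e^2\le C\int_{t_0}^{2t_0}e^2+Ct_0^5.$$
Since $t_0^5=n^{-5/6}$, the claim follows. ∎

### C.3 Proof of Proposition 4.4(b)

Here $z=0$. Write $k=\langle a,\phi\rangle$. By (2), the variable
$$W\big(Y-v+\pi(T)-k(T)\big)-f(\pi(T))$$
has mean zero given $T$. So $\hat y-\hat Aa$ is an average of $n$ centered i.i.d. vectors with bounded second moment, plus a term of norm at most $C(|\bar Y-v|+\|\hat f-f^\beta\|_\infty)$. Proposition 4.3 gives $\mathbb E|\hat y-\hat Aa|^2\le C/n$.

Let $A=\mathbb E\hat A=\int_0^1\rho\,w\,\phi\phi^\top$. Since $w(t)\ge ct$ and the $\phi_i$ are linearly independent, $A\succeq cI$. Also $\mathbb E\|\hat A-A\|_{\rm op}^2\le C/n$. The minimality of $\hat a$ and the boundedness of $\mathcal K_{\rm pl}$ give
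$$|A(\hat a-a)|\le2|\hat y-\hat Aa|+C\|\hat A-A\|_{\rm op}.$$
Squaring and taking expectations ends the proof. ∎

## D Analysis of the algorithms

The initial policy equals $\mathcal S(t\wedge1,0)$. The propositions of Section 4 therefore apply to every batch, conditionally on the past. Write $z_j=\pi_j(0)$, $\beta_j=\pi_j(1)$ and $\beta^\star=\pi^\star(1)$. For $j\ge1$, set
$$\xi_j=\|\hat k_j-k\|+\|\hat f_j-f^{\beta_{j-1}}\|_\infty.$$

**Lemma D.1.** *For $j\ge1$, $\|\pi_{j+1}-\pi^\star\|\le C(\xi_{j+1}+\xi_j)$.*

**Proof.** Parts (b) and (c) of Lemma 3.1 give
$$\beta_j\ge\mathcal S(k,f^{\beta_{j-1}})(1)-C\xi_j\ge\beta^\star-C\xi_j.$$
On $[0,\beta^\star]$ we thus have $|f^{\beta_j}-f|\le(\beta^\star-\beta_j)_+\le C\xi_j$. Now apply Lemma 3.1(b) to $(k,f)$ and $(\hat k_{j+1},\hat f_{j+1})$. ∎

The first $N$ episodes lie in the batches $j\le\log_2N$. Since $D\ge0$, it suffices to sum the regret of these whole batches. Batches $0$ and $1$ contribute at most $C$.

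### D.1 Proof of Theorem 5.1

Put $\kappa=k(0)$. Propositions 4.3 and 4.4(a) give
$$\mathbb E\xi_{j+1}^2\le C\big(n_j^{-4/5}+n_j^{-1/2}\,\mathbb Ez_j^2\big).\tag{8}$$
Since $z_j\le1$, this already shows that $\mathbb E\xi_j^2\le Cn_j^{-1/2}$ for $j\ge1$.

The function $\hat k_j-k$ is $L$-Lipschitz and equals $z_j-\kappa$ at $0$. Its absolute value is therefore at least $|z_j-\kappa|/2$ on $[0,|z_j-\kappa|/(2L)]$. Hence $|z_j-\kappa|^3\le C\xi_j^2$. By Jensen's inequality,
$$\mathbb Ez_j^2\le2\kappa^2+Cn_j^{-1/3}.\tag{9}$$
This also holds for $j=0$, since $z_0=0$. Substituting (9) into (8) and using Lemma D.1, we get for $j\ge2$
$$\mathbb E\|\pi_j-\pi^\star\|^2\le C\big(n_j^{-4/5}+\kappa^2n_j^{-1/2}\big).$$

Batch $j$ has at most $2n_j$ episodes. By Lemma 3.2, the auctions at which it follows $\pi_j$ cost at most $C(n_j^{1/5}+\kappa^2\sqrt{n_j})$ in expectation.

There are at most $2\sqrt{n_j}/z_j$ probe episodes. Each deviates from $\pi_j$ with probability at most $\mu z_j$. A deviation costs at most $C(z_j+\kappa)^2$, because $T\le z_j$ and $\pi^\star(T)\le\kappa+Lz_j$. By (9), the expected cost of all deviations is at most
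$$C\sqrt{n_j}\;\mathbb E(z_j+\kappa)^2\le C\big(\kappa^2\sqrt{n_j}+n_j^{1/6}\big).$$
Summing the geometric series over $j\le\log_2N$ proves the theorem. ∎

### D.2 Proof of Theorem 5.3

Every $\hat k_j$ vanishes at $0$, so $z_j=0$ and there are no probes. Propositions 4.3 and 4.4(b) give $\mathbb E\xi_j^2\le C/n_j$. By Lemmas D.1 and 3.2, each batch costs at most $C$. ∎

### D.3 Proof of Remark 5.2

Run no probes. Let $P$ be the price of the first auction, which is observed when $W=1$. All bids are at least $z$. So for $x\in[0,z]$,
$$\hat q(x)=\frac\Lambda{\mu n}\sum W\,\mathbb I[P<x]$$
is unbiased for $q(x)$, with variance at most $C/n$. Replace the first term of (3) by $\int_0^{b\wedge z}\hat q$. By the Cauchy–Schwarz inequality, Proposition 4.3 then holds with the bound $C/n$. The right side of (7) becomes $Cn^{-4/5}$, and Lemmas D.1 and 3.2 give regret $O(N^{1/5})$. ∎

## E Analysis of the lower bound

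We reveal the net gain of each auction immediately, which can only help the bidder. The algorithm's random seed is counted among the observations. Arrival times and episode lengths have the same law in all environments. By the chain rule, the KL divergence between two laws of observations is then the expected sum of the divergences at the individual auctions.

Let $b_n(t)$ be the bid the algorithm would place in episode $n$ if the first auction came at time $t$. It depends only on the seed and on earlier episodes. If $q'\ge1/2$ on $[0,1]$, then $D(a,b)\ge(a-b)^2/4$. Keeping only first auctions in Lemma 3.2 gives
$$\operatorname{Regret}(N)\ge c\sum_{n=1}^N\int_0^1\mathbb E\big(b_n(t)-\pi^\star(t)\big)^2dt.\tag{10}$$

Fix a smooth $\psi\ge0$ supported in $(0,1/2)$, with $\int\psi=1$. For $\kappa\in[0,1/2]$, define on $[0,1]$
$$q_0(b)=b,\qquad k_0(t)=\kappa+\frac t2-\frac{t^2}8.\tag{11}$$
Value functions are extended as constants beyond $1$. Suppose a perturbation, its derivative and the Lipschitz constant of its derivative are all bounded by $1/8$. Adding it to $k_0$ gives a member of $\mathcal K_{\rm sm}$, provided the value at $0$ stays nonnegative.

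### E.1 Two environments with the same net gains

Let $\kappa\in(0,1/2]$. We treat two cases together. In the *dynamic* case, $k_0$ is given by (11). In the *static* case, $k_0\equiv\kappa=1/2$.

Let $\pi_0^\star$ be the optimal policy for $(k_0,q_0)$. By Lemma 3.1(a), $\kappa\le\pi_0^\star(t)\le\kappa+t$. For $0<\epsilon\le c_0\kappa^3$, define
$$q_1(b)=b+\frac\epsilon\kappa\,\psi\Big(\frac b\kappa\Big),\qquad k_1=k_0-\frac\epsilon{\pi_0^\star}.$$
Both perturbations are bounded by $C\epsilon/\kappa$. Their derivatives are bounded by $C\epsilon/\kappa^2$ and are $C\epsilon/\kappa^3$-Lipschitz on $[0,1]$. For a small constant $c_0$, we therefore have $q_1\in\mathcal Q_{\rm sm}$, $q_1'\ge1/2$, $k_1\in\mathcal K_{\rm sm}$ and $k_1(0)\in[\kappa/2,\kappa]$. In the static case, $\pi_0^\star$ and $k_1$ are constant.

Let $\lambda_i^b$ be the law of $P$ given $P<b$ under $q_i$. Its mean is $m_i(b)=b-f_i(b)/q_i(b)$. For $b\ge\kappa/2$ we have $q_1(b)=b$ and $f_1(b)=f_0(b)+\epsilon$, so
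$$m_1(b)=m_0(b)-\epsilon/b.\tag{12}$$

We now choose the noise. At age $t$, write $a=\pi_0^\star(t)$. In environment $i\in\{0,1\}$, set
$$\varepsilon=G-P'+m_{1-i}(a),$$
where $G$ is standard Gaussian and $P'\sim\lambda_{1-i}^a$ is independent of it. This noise is centered, and Hoeffding's lemma gives $\mathbb Ee^{s\varepsilon}\le e^{5s^2/8}$. In the static case its law does not depend on $t$.

By (12), $k_0(t)+m_1(a)=k_1(t)+m_0(a)$. Call this common value $M(t)$. In environment $i$, the gain from a winning bid $b$ is then distributed as
$$M(t)+G-X,\qquad X\sim\lambda_i^b*\lambda_{1-i}^a.\tag{13}$$

**Lemma E.1 (Information).** *At an auction of age $t$ with bid $b$, the KL divergence between the observations in environments $0$ and $1$ is at most $C\epsilon^2\kappa^{-5}(b-\pi_0^\star(t))^2$.*

**Proof.** Let $\zeta=q_1'-q_0'$. It is supported in $[0,\kappa/2]$, with $\|\zeta\|_1\le C\epsilon/\kappa$ and $\int\zeta^2\le C\epsilon^2/\kappa^3$.

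Suppose $b\ge\kappa/2$. The bid wins with probability $b$ in both environments. As densities, $\lambda_0^b=\mathbb I_{[0,b]}/b$ and $\lambda_1^b=(\mathbb I_{[0,b]}+\zeta)/b$, and the same holds for $a$. Hence
$$\lambda_0^b*\lambda_1^a-\lambda_1^b*\lambda_0^a=\frac1{ab}\,\zeta*\big(\mathbb I_{[0,b]}-\mathbb I_{[0,a]}\big).$$
Its $L^1$ norm is at most $C\epsilon|a-b|/(\kappa ab)$. By (13) and Lemma A.3, the divergence is at most
$$Cb\,\frac{\epsilon^2(a-b)^2}{\kappa^2a^2b^2}\le C\frac{\epsilon^2}{\kappa^5}(a-b)^2.$$

Suppose $b<\kappa/2$. Reveal $P$ and, after a win, also $P'$ and $G$. The observation is the same function of these variables in both environments. By data processing and $\mathrm{KL}\le\chi^2$, the divergence is at most
$$\mathrm{KL}(q_0,q_1)+b\,\mathrm{KL}(\lambda_1^a,\lambda_0^a)\le\Big(2+\frac ba\Big)\int\zeta^2\le C\frac{\epsilon^2}{\kappa^3}.$$
Since $a-b\ge\kappa/2$, the claim follows. ∎

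**Lemma E.2 (Separation).** *There is a constant $c_1\in(0,1]$ such that the optimal policies satisfy $\pi_0^\star-\pi_1^\star\ge\epsilon/(4\kappa)$ on $[0,c_1\kappa]$.*

**Proof.** We have $|k_0-k_1|\le\epsilon/\kappa$ and $|f_0-f_1|\le\epsilon$. Lemma 3.1(b) gives $\|V_0^\star-V_1^\star\|_\infty\le C\epsilon/\kappa$, and hence $\|\pi_0^\star-\pi_1^\star\|_\infty\le C\epsilon/\kappa$. The differential equation of Lemma 3.1(a) then bounds $|(V_0^\star-V_1^\star)'|$ by $C\epsilon/\kappa$. Therefore
$$\pi_0^\star(t)-\pi_1^\star(t)=\frac\epsilon{\pi_0^\star(t)}-\int_0^t(V_0^\star-V_1^\star)'\ge\frac\epsilon{\kappa+t}-\frac{C\epsilon t}\kappa.$$
Take $c_1=\min(1,1/(4C))$. ∎

### E.2 Proof of Theorem 4.2(b)

We may assume $\kappa\le1/2$. Use the dynamic case. By Lemma E.1, $\pi_0^\star$ generates the same law of observations in both environments, so it is self-confirming in environment $1$. By Lemma E.2 and (10), it is not optimal there. ∎

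### E.3 The term $\kappa^2\sqrt N$

Assume $N^{-1/6}\le\kappa\le1/2$. Choose $\epsilon^2=c_0^2\kappa^3/\sqrt N$, which satisfies $\epsilon\le c_0\kappa^3$. Let $R_i$ be the regret and $\mathbb P_i$ the law of the observations in environment $i$.

In environment $0$ we have $D(a,b)=(a-b)^2/2$. Lemmas E.1 and 3.2 therefore give
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le C\epsilon^2\kappa^{-5}R_0\le\frac{CR_0}{\kappa^2\sqrt N}.$$
Apply Lemma A.2 to $b_n(t)$ for each $n$ and each $t\in[0,c_1\kappa]$. With (10) and Lemma E.2, this yields
$$R_0+R_1\ge cN\kappa\,\frac{\epsilon^2}{\kappa^2}\,e^{-\mathrm{KL}(\mathbb P_0,\mathbb P_1)}\ge c\,\kappa^2\sqrt N\exp\Big(-\frac{CR_0}{\kappa^2\sqrt N}\Big).$$
Either $R_0\ge\kappa^2\sqrt N$, or the exponential is at least $e^{-C}$. In both cases,
$$\max(R_0,R_1)\ge c\,\kappa^2\sqrt N.\tag{14}$$
For $N\ge64$, the static case proves Theorem 5.4(b).

### E.4 The term $N^{1/5}$ and conclusion

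Take $q_0$ and $k_0$ from (11) with $\kappa=0$, and standard Gaussian noise. Reveal all prices. Let $J=\lceil N^{1/5}\rceil$, $h=1/J$ and $I_j=[(j-1)h,jh]$. For $\omega\in\{0,1\}^J$, set
$$k_\omega(t)=k_0(t)+c_2h^2\sum_{j=1}^J\omega_j\,\psi(t/h-j+1).$$
For a small constant $c_2$, all these environments belong to $\mathcal M(0)$.

Suppose $\omega$ and $\omega'$ differ only in coordinate $j$. Then $k_\omega-k_{\omega'}$ is supported in $I_j$ and has norm $c_3h^{5/2}$ for a constant $c_3$. By the second part of Lemma 3.2,
$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega'})\le CNh^5\le C.$$
By Lemma 3.1(b), the two Bellman values differ uniformly by at most $Ch^{5/2}$. So for $N\ge N_0$,
$$\|\pi_\omega^\star-\pi_{\omega'}^\star\|_{L^2(I_j)}\ge c_3h^{5/2}-Ch^3\ge c_3h^{5/2}/2.$$

Average (10) over $\omega$. On each interval $I_j$, pair $\omega$ with its neighbor in coordinate $j$ and apply Lemma A.2. The average regret is at least $cNJh^5\ge cN^{1/5}$.

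Since $\mathcal M(0)\subset\mathcal M(\kappa)$, this bound holds for every $\kappa$. Theorem 5.4(a) now follows in three cases:

- If $\kappa<N^{-1/6}$, then $\kappa^2\sqrt N<N^{1/5}$, and the bound just proved suffices.
- If $N^{-1/6}\le\kappa\le1/2$, combine it with (14) in the dynamic case.
- If $\kappa>1/2$, use $\mathcal M(1/2)\subset\mathcal M(\kappa)$. ∎
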